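# Accelerated Local Volt/Var Controllers With Global Stability Guarantees for Nonlinear Grid Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast local Volt/Var controllers can reach the operating point prescribed by nonincreasing, $L$-Lipschitz, capacity-limited equilibrium functions, under fixed loads and synchronous updates. For a linearized grid with reactance matrix $\mathbf X$, Yuan, Cavraro, Singh, and Cortés established global stability of an incremental rule with stepsize below $2/(1+\kappa)^2$, where $\kappa=L\|\mathbf X\|$. We allow any nonlinear, possibly nonsymmetric, voltage map within relative Lipschitz distance $\delta<1$ of such a model. We give a modified local rule that has the same equilibrium and respects the capacity limits. It is globally exponentially stable with time constant at most $4+2(7\kappa)^p$, where $p=\pi/(2\pi-2\arcsin\delta)\in[1/2,1)$. Over this class of voltage maps, with arbitrarily many generators, no deterministic controller relying on voltage measurements achieves a smaller exponent. We also show that the exact AC power flow of a radial feeder with wye-connected constant-power injections and no shunts belongs to the class, under an explicit condition on line data and loading. The feeder may be unbalanced and of any size.

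## I. Introduction

Distributed energy resources (DERs) can support the voltages of a distribution grid by adjusting their reactive power. In local schemes, each DER is assigned an *equilibrium function*, which relates its steady-state injection to its own voltage, and an update rule that should bring the grid to this steady state. Steep functions regulate voltages tightly but force slow updates. Known ways of speeding up the updates rely on a symmetric linear grid model, whereas AC power flow is nonlinear and has a nonsymmetric Jacobian. This paper determines how much acceleration survives such a mismatch.

### Literature Review

Let $\kappa$ be the product of the largest slope and the norm of the reactance matrix. Our starting point is the work of Yuan, Cavraro, Singh, and Cortés [1]. For the linearized model, their Proposition III.2 gives global asymptotic stability of an incremental rule with stepsize below $\min\{1,2/(1+\kappa)^2\}$. They refer to [2] for a corrected proof with a milder condition. Stepsizes below $2/(1+\kappa)$ give local stability [3], and stepsizes below $2/(1+\kappa^2)$ give global stability even for nonlocal monotone functions [4]. Related incremental schemes appear in [5], [6]. For the rule of [1], no constant stepsize has a worst-case time constant below $\kappa/2$ (see Section II).

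Momentum reduces the dependence on the condition number to its square root. It was applied to local voltage control in [7], [8], and an exactly optimal method for strongly convex composite minimization is given in [9]. These guarantees require the voltage map to be a gradient. That property fails under AC power flow and in linearized multiphase feeders, and [8] lists the convergence of accelerated rules on the latter as open. For nonlinear power flow, [4], [10] address stability near an operating point. For nonsymmetric *linear* equations, optimal rates follow from potential theory [11], [12], but this does not cover saturating curves or a nonlinear grid.

### Statement of Contributions

We keep the assumptions of [1] on the equilibrium functions, together with its fixed loads and synchronous updates. We replace its linear model by any voltage map within relative Lipschitz distance $\delta<1$ of that model.

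- We design a finite-memory local rule that is feasible at all times and globally exponentially stable. Its time constant is $O(1+\kappa^p)$, with $p=\pi/(2\pi-2\arcsin\delta)<1$. To our knowledge, this is the first global guarantee sublinear in $\kappa$ for nonlinear, nonsymmetric grid models at a fixed relative mismatch.
- We show that $p$ cannot be lowered on this class of maps by any deterministic controller, even a centralized one, when the number of DERs is unrestricted.
- We bound $\delta$ for the exact AC power flow of radial feeders, balanced or not, in terms of line data and loading alone.

Several ingredients are borrowed. The fractional-order filter follows Bode's ideal loop [13], and the extrapolated measurement follows the forward-reflected-backward method [14]. The analysis uses multipliers [15] with exponential weights [16], and the Beurling–Deny observation that contractions decrease fractional energies. The lower bound combines Nemirovsky's resisting oracle [17] with the Bernstein–Walsh inequality. The existence argument for power flow is as in [18].

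### Outline

Section II formulates the problem. Section III presents the controller and its guarantees, and Section IV treats AC power flow. Section V discusses the results and Section VI concludes. All proofs are in the appendices.

### Notation

$\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf f\|_{\mathbf X}^2=\mathbf f^*\mathbf X\mathbf f$. A bar denotes complex conjugation and $\mathrm i$ is the imaginary unit. Products and quotients of vectors are entrywise.

## II. Grid Modeling and Problem Formulation

There are $C$ DERs. DER $n$ injects reactive power $q_n$ in a compact interval $\mathcal Q_n$ and measures its voltage magnitude $v_n$. Let $\mathcal Q=\prod_n\mathcal Q_n$. With all other injections fixed, the grid defines a *voltage map* $\mathbf v:\mathcal Q\to\mathbb R^C$. As in [1], each equilibrium function $\phi_n:\mathbb R\to\mathbb R$ satisfies:

- C1) $\phi_n$ is $L$-Lipschitz, with $L>0$;
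- C2) $\phi_n$ is nonincreasing;
- C3) $\phi_n$ takes values in $\mathcal Q_n$.

An *equilibrium* is a point $\mathbf q^\sharp\in\mathcal Q$ with $\mathbf q^\sharp=\boldsymbol\phi(\mathbf v(\mathbf q^\sharp))$. On the grid we assume only the following.

- C4) There are a symmetric $\mathbf X\succ0$ and $\delta\in[0,1)$ such that, for all $\mathbf q,\mathbf q'\in\mathcal Q$,
$$\|\mathbf v(\mathbf q)-\mathbf v(\mathbf q')-\mathbf X(\mathbf q-\mathbf q')\|_{\mathbf X^{-1}}\le\delta\|\mathbf q-\mathbf q'\|_{\mathbf X}.$$

The model $\mathbf v=\mathbf X\mathbf q+\hat{\mathbf v}$ of [1] is the case $\delta=0$. Set $\kappa=L\|\mathbf X\|$. A convergence guarantee has *time constant* $\tau$ if it bounds the relative error by $\gamma\exp(-t/\tau)$, with $\gamma$ independent of $t$ and $C$.

The rule analyzed in [1] is
$$q_n(t+1)=q_n(t)+\epsilon\big(\phi_n(v_n(t))-q_n(t)\big).\tag{1}$$
Let $\delta=0$. Near an equilibrium where all curves are flat, (1) multiplies the error by $1-\epsilon$. Near one where all slopes equal $-L$, it multiplies the leading eigenvector of $\mathbf X$ by $1-\epsilon(1+\kappa)$. One of these factors has modulus at least $\kappa/(\kappa+2)$, so the worst-case time constant of (1) is at least $\kappa/2$. We seek a local rule with the same equilibrium that does better for every $\delta<1$.

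## III. Provably Stable Accelerated Volt/Var Control

Define
$$a=\frac2\pi\arccos\delta\in(0,1],\qquad p=\frac1{1+a}=\frac{\pi}{2\pi-2\arcsin\delta}.$$
Given a stepsize $\epsilon\in(0,1)$, let
$$k_0=\epsilon^a,\qquad k_j=(1-\epsilon)\frac{j-1+a}{j}\,k_{j-1},\quad j\ge1.$$
These are the Taylor coefficients of $\epsilon^a(1-(1-\epsilon)\zeta)^{-a}$. They are positive, sum to one, and satisfy $k_j\le\epsilon^a(1-\epsilon)^j$. For a memory length $H$, put $h_j=k_j$ for $1\le j\le H$ and $h_0=k_0+\sum_{j>H}k_j$.

With $g=(1-\epsilon)/(\epsilon L)$, DER $n$ computes a target $w_n$ and injects an average of its past targets:
$$w_n(t+1)=\phi_n\Big(2v_n(t)-v_n(t-1)+g\big(w_n(t+1)-w_n(t)\big)\Big),\tag{2a}$$
$$q_n(t)=\sum_{j=0}^Hh_j\,w_n(t-j).\tag{2b}$$
Here $v_n(t)$ is the voltage measured while $\mathbf q(t)$ is applied. Equation (2a) is a scalar equation in $w_n(t+1)$. For the ReLU curves learned in [1], its solution is a piecewise linear function that can be tabulated offline.

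The initial memory consists of $\mathbf w(-H-1),\dots,\mathbf w(0)\in\mathcal Q$, which determine $\mathbf q(-1)$ and $\mathbf q(0)$ through (2b). To start from a constant injection, set all of them to $\mathbf q(0)$.

**Proposition III.1** *(Feasibility and uniqueness of the equilibrium):* Under C1)–C4), equation (2a) has exactly one solution, and $\mathbf q(t)\in\mathcal Q$ for all $t\geq 0$. There is exactly one equilibrium $\mathbf q^\sharp$, and $\mathbf w=\mathbf q=\mathbf q^\sharp$ is the only constant trajectory of (2).

The main result uses the constant
$$c_\delta=\frac{2(1+\delta)}{1+a}\left(\frac{2a(1+\delta)}{(1+a)(1-\delta)}\right)^{a}.$$
It equals $1$ at $\delta=0$ and is always less than $7$ (Lemma A.2).

**Proposition III.2** *(Global exponential stability of the control rule (2)):* Let C1)–C4) hold, and let
$$0<\epsilon\le\frac1{2+(c_\delta\kappa)^p},\qquad H\ge\frac2\epsilon\ln\frac{112(1+\kappa)}{\epsilon^2}.\tag{3}$$
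Then the equilibrium of (2) is globally exponentially stable. Moreover, suppose each measured voltage vector has an error of norm at most $\nu\ge0$, and let $R=\max_{-H-1\le t\le0}\|\mathbf w(t)-\mathbf q^\sharp\|$. Then, for all $t\ge0$,
$$\|\mathbf q(t)-\mathbf q^\sharp\|\le\epsilon^{\frac{a-1}2}\Big(10\sqrt{\kappa+1/\epsilon}\,(1-\epsilon)^{t/2}R+17L\nu\Big).\tag{4}$$

The largest stepsize in (3) gives the time constant $4+2(c_\delta\kappa)^p$. Tuning requires only upper bounds on $L$, $\|\mathbf X\|$, and $\delta$.

To state a converse, call a *controller* any deterministic rule that selects $\mathbf q(t+1)$ from all injections and voltages up to time $t$. It may be centralized and may know $\boldsymbol\phi$, $\delta$, and $\kappa$. Its only other information on the voltage map comes from the measurements.

**Proposition III.3** *(Optimality of the exponent):* Let $\delta\in[0,1)$, $\kappa>1$, $t\ge1$, and $C\ge3t+2$. Let $\mathcal Q_n=[-1,1]$, let $\phi_n(v)$ be $-L(v-1)$ clipped to $\mathcal Q_n$, and let $\mathbf q(0)=\mathbf 0$. For every controller there is an affine voltage map satisfying C4), with $L\|\mathbf X\|=\kappa$ and $\mathbf q^\sharp\ne\mathbf 0$, such that
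$$\|\mathbf q(t)-\mathbf q^\sharp\|\ge\Big(\frac{1-s}{1+s}\Big)^t\|\mathbf q(0)-\mathbf q^\sharp\|,\qquad s=\Big(\frac2{1+\kappa}\Big)^p.$$

Hence the best time constant on the class C1)–C4) is $\Theta(\kappa^p)$ as $\kappa\to\infty$.

**Remark III.4** *(Role of the fractional filter):* For $a=1$, the untruncated version of (2b) is rule (1) with $\phi_n(v_n(t))$ replaced by $w_n(t+1)$. Its phase lag approaches $\pi/2$, which leaves no margin for model error. For $a<1$, the lag stays below $a\pi/2=\pi/2-\arcsin\delta$, which is the margin that C4) requires. The damping term in (2a) contributes one more order of filtering, which explains the exponent $1/(1+a)$. ∎

**Remark III.5** *(Curves without a slope bound):* Condition C1) can be weakened to continuity. Choose $\theta\in(0,1-\delta)$ and set $x=\theta\lambda_{\min}(\mathbf X)$. Let $\phi_n^\circ(y)$ be the solution $w$ of $w=\phi_n(y+xw)$. By C2), its increments satisfy $\Delta w\,\Delta y\le-x(\Delta w)^2$, so $\phi_n^\circ$ meets C1)–C3) with $L=1/x$. The locally available signal $\mathbf v-x\mathbf q$ satisfies C4) with $\delta+\theta$. This substitution preserves the equilibrium. Proposition III.2 therefore applies with $\delta+\theta$ in place of $\delta$ and $\kappa=\|\mathbf X\|/(\theta\lambda_{\min}(\mathbf X))$, however steep the curves are. ∎

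## IV. Guarantees Under AC Power Flow

Consider a radial feeder with buses $0,\dots,N$, no shunts, and wye-connected constant-power injections. Each bus has $P$ phases, where $P=1$ represents a balanced feeder and $P=3$ an unbalanced one. A missing phase can be added as an uncoupled, unloaded conductor. Each DER occupies a distinct phase of a bus $n\ge1$.

Rotate each phase by its nominal angle, so that the substation voltage is $\mathbf u_0=\mathbf 1$. Let $\mathbf z_e\in\mathbb C^{P\times P}$ be the impedance of line $e$ in these coordinates, and let $\mathcal T_e$ be the set of buses downstream of $e$. The exact power flow equations are
$$\mathbf u=\mathbf 1+\mathbf Z(\bar{\mathbf s}/\bar{\mathbf u}),\qquad \mathbf Z_{nn'}=\sum_{e:\,n,n'\in\mathcal T_e}\mathbf z_e,\tag{5}$$
where $\mathbf s_n\in\mathbb C^P$ is the power injected at bus $n$.

Assume that the symmetric part $\mathbf X_e$ of $\Im\mathbf z_e$ is positive definite, and set
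$$x_e=\lambda_{\min}(\mathbf X_e),\qquad\sigma=\max_e\frac{\|\mathbf z_e\|}{x_e},\qquad\delta_0=\max_e\big\|\mathbf X_e^{-1/2}(\Im\mathbf z_e-\mathbf X_e)\mathbf X_e^{-1/2}\big\|.$$
For a balanced feeder, $x_e$ is the line reactance and $\delta_0=0$. Define $\mathbf G\in\mathbb R^{N\times N}$ like $\mathbf Z$, with $x_e$ in place of $\mathbf z_e$. Define $\mathbf X$ in the same way from the $\mathbf X_e$, keeping only the rows and columns of the DERs.

Let $S_n=\max_{\mathbf q\in\mathcal Q}\|\mathbf s_n\|$. The *loading* is $\ell=\sigma\|\mathbf G\mathbf S\|_\infty$. For $\ell<1/4$, put
$$\varrho=\frac{1-\sqrt{1-4\ell}}2,\qquad\mu=\frac\varrho{1-\varrho},\qquad m=\mu+\frac{\mu(1+\mu)}{\sqrt2}.$$

**Proposition IV.1** *(Radial AC feeders satisfy C4)):* Let $\ell<1/4$. For each $\mathbf q\in\mathcal Q$, (5) has exactly one solution with $\|\mathbf u-\mathbf 1\|_\infty\le\varrho$. Its magnitudes at the DERs satisfy the inequality in C4) with
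$$\delta=\delta_0+\sigma\Big(\frac{(1+m)^2}{1-\mu}-1\Big).\tag{6}$$
This value is at most $\delta_0+7.3\,\sigma\ell$ when $\ell\le0.1$. If $\delta<1$, Propositions III.1 and III.2 therefore hold under exact AC power flow on this solution branch.

## V. Discussion

Take a balanced feeder with loading $\ell=0.05$ whose lines have $R/X$ ratio at most one. Then (6) allows $\delta=0.39$, hence $p<0.58$, for any number of buses. The table gives rounded time constants obtained from the formulas above. No simulations are involved.

| $\kappa$ | Rule (1), stepsize of [1] | Rule (1), any stepsize | Rule (2), $\delta=0$ | Rule (2), $\delta=0.39$ |
|---|---|---|---|---|
| $10^2$ | $5\cdot10^3$ | $\ge50$ | $24$ | $53$ |
| $10^3$ | $5\cdot10^5$ | $\ge500$ | $68$ | $186$ |
| $10^4$ | $5\cdot10^7$ | $\ge5000$ | $204$ | $685$ |

The improvement concerns the order of growth in $\kappa$ and the class of grid models. For shallow curves, such as the test case of [1] with $\kappa\approx1.3$, bound (4) does not show a gain in speed. For $\delta=0$, momentum methods [7], [9] already attain the square-root order.

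The maps in Proposition III.3 satisfy C4) but need not come from a feeder, so particular feeders may admit faster controllers. Condition (6) is only sufficient, and may be conservative for unbalanced lines.

## VI. Conclusions

We have extended the global stability result of [1] from a symmetric linear model to all voltage maps satisfying C4), including moderately loaded radial AC feeders. A modified local rule reduces the time constant to $O(1+\kappa^p)$ with $p<1$, and this exponent is optimal on that class. Asynchronous updates and lower bounds for physical feeders remain open.

## Appendix A: Technical Lemmas

Let $\rho=\sqrt{1-\epsilon}$. For $\omega\in[-\pi,\pi]$, put
$$\zeta=\rho^{-1}\mathrm e^{-\mathrm i\omega},\qquad D=|1-\rho\,\mathrm e^{-\mathrm i\omega}|.$$
Direct computation gives
$$|1-\zeta|=D/\rho,\qquad\Re(1-\zeta)=(D^2-\epsilon)/(2\rho^2).\tag{7}$$
For a finitely supported real sequence, write $\hat{\mathbf f}=\sum_t\mathbf f(t)\zeta^t$, and let $\int$ denote the average over $\omega$. Parseval's identity reads $\sum_t\rho^{-2t}\mathbf f(t)^\top\mathbf f'(t)=\int\hat{\mathbf f}^*\hat{\mathbf f}'$.

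**Lemma A.1** *(Increment bounds imply fractional energy bounds):* Let $\mathbf f,\mathbf r$ be finitely supported, with $\|\mathbf r(t)-\mathbf r(t')\|_{\mathbf X^{-1}}\le\delta\|\mathbf f(t)-\mathbf f(t')\|_{\mathbf X}$ for all $t,t'$. Then
$$\int D^a\|\hat{\mathbf r}\|_{\mathbf X^{-1}}^2\le\delta^2\int D^a\|\hat{\mathbf f}\|_{\mathbf X}^2.$$

*Proof.* Let $b=2\rho/(1+\rho^2)$. The binomial series gives $(1-x)^{a/2}=\sum_{l\ge1}\alpha_l(1-x^l)$ on $[-1,1]$, with $\alpha_l\ge0$. Hence
$$D^a=(1+\rho^2)^{a/2}\sum_{l\ge1}\alpha_l\big(1-(b\cos\omega)^l\big).$$
Expand $(b(z+z^{-1})/2)^l=\sum_j\pi_{l,j}z^j$, where $\pi_{l,j}=\pi_{l,-j}\ge0$. This expression equals $1$ at $z=\rho$, so
$$1-(b\cos\omega)^l=\sum_{j\ge1}\pi_{l,j}(\rho^j+\rho^{-j}-2\cos j\omega)=\sum_{j\ge1}\pi_{l,j}\,\rho^j|1-\zeta^j|^2.$$
Thus $D^a$ is a nonnegative combination of the weights $|1-\zeta^j|^2$. For each such weight, the claim follows from Parseval's identity and the hypothesis with $t'=t-j$. Monotone convergence completes the proof. ∎

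**Lemma A.2** *(Frequency-domain inequality):* It holds that $c_\delta<7$. Let
$$F=2\zeta-\zeta^2,\qquad K=\sum_{j\ge0}k_j\zeta^j,\qquad K_H=\sum_{j=0}^Hh_j\zeta^j.$$
Under (3), $h_j\le2\epsilon^a\rho^{2j}$ for all $j$, and for all $\omega$,
$$\Psi:=\Re(FK_H)-\frac\delta2\Big(|F|^2|K|+\frac{|K_H|^2}{|K|}\Big)\ge-\frac1\kappa\Big(\frac{D^2}{2\epsilon}+\frac14\Big).$$

*Proof.* Since $x\cot x$ decreases, $\sin(ax)/\sin x$ is nondecreasing on $(0,\pi/4]$. Its square at $\pi/4$ is $1-\cos(a\pi/2)=1-\delta$. Letting $x\to0$, and then taking $x=|\psi|/2$, gives
$$a^2\le1-\delta,\qquad\cos a\psi-\delta\ge(1-\delta)\cos\psi\quad\text{for }|\psi|\le\pi/2.\tag{8}$$
The first inequality and $(y/x)^x\le\mathrm e^{y/\mathrm e}$ yield $c_\delta\le(4/(1+a))^{1+a}a^{-a}\le\mathrm e^{5/\mathrm e}<7$.

Consider first the expression $\Psi_\infty$ obtained by replacing $K_H$ with $K$. Let $\psi=\arg(1-\rho\,\mathrm e^{-\mathrm i\omega})$. Then
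$$K=(\epsilon/D)^a\mathrm e^{-\mathrm ia\psi},\qquad\cos\psi=\frac{D^2+\epsilon}{2D}\ge\frac D2.$$
Since $F=1-(1-\zeta)^2=\zeta(1+(1-\zeta))$, (7) gives
$$\Re(FK)\ge|K|\Big(\cos a\psi-\frac{D^2}{\rho^2}\Big),\qquad|F|^2=\frac{1-2\epsilon+2D^2}{\rho^4}\le1+\frac{2D^2}{\rho^4}.$$
Together with (8), and writing $x=1/D$,
$$-\Psi_\infty\le\epsilon^aD^2\,x^a\Big(\frac{1+\delta}{\rho^4}-\frac{1-\delta}2x\Big)\le\frac{c_\delta}2\,\epsilon^aD^2\rho^{-4(1+a)},$$
where the last step maximizes over $x>0$. By (3), $\rho^4/\epsilon\ge1/\epsilon-2\ge(c_\delta\kappa)^p$. Hence $-\Psi_\infty\le D^2/(2\epsilon\kappa)$.

For the truncation, let $\eta=2\sum_{j>H}k_j\rho^{-j}$, so that $|K_H-K|\le\eta$. By (3),
$$\eta\le\frac{2\rho^H}{1-\rho}\le\frac4\epsilon\,\mathrm e^{-\epsilon H/2}\le\frac\epsilon{28(1+\kappa)}.$$
In particular, $h_0\le\epsilon^a+\eta\le2\epsilon^a$, which gives the bound on the $h_j$. Since $\epsilon\le1/2$, we have $|F|\le5$ and $|K|\ge\epsilon/2$. Therefore
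$$\Psi\ge\Psi_\infty-5\eta-\eta-\frac{\eta^2}{2|K|}\ge\Psi_\infty-7\eta\ge\Psi_\infty-\frac1{4\kappa}.\qquad∎$$

For the next lemma, extend $\mathbf f\in\mathbb C^N$ by $f_0=0$. Let $\Delta_e\mathbf f$ be its downstream value minus its upstream value on line $e$, and let $\mathbf f(\mathcal T_e)=\sum_{n\in\mathcal T_e}f_n$. The matrix $\mathbf G$ is entrywise nonnegative, and $\mathbf G^{-1}$ is the grounded Laplacian with weights $1/x_e$. We use the mutually dual norms
$$\|\mathbf f\|_+^2=\mathbf f^*\mathbf G^{-1}\mathbf f=\sum_e\frac{|\Delta_e\mathbf f|^2}{x_e},\qquad\|\mathbf f\|_-^2=\mathbf f^*\mathbf G\mathbf f=\sum_ex_e|\mathbf f(\mathcal T_e)|^2.$$

**Lemma A.3** *(Multiplication operators on a feeder):*

(i) If $|\gamma_n|\le\Gamma_n$ for all $n$, then $\sum_n\Gamma_n|f_n|^2\le\|\mathbf G\boldsymbol\Gamma\|_\infty\|\mathbf f\|_+^2$ and $\|\boldsymbol\gamma\mathbf f\|_-\le\|\mathbf G\boldsymbol\Gamma\|_\infty\|\mathbf f\|_+$.

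(ii) Let $\mathbf U\in\mathbb R^N$ satisfy $\mathbf G^{-1}\mathbf U\ge0$ and $U_n\le\varrho$. If $|\psi_n|\le m_0$ and $|\Delta_e\boldsymbol\psi|\le m_1|\Delta_e\mathbf U|$ for all $n,e$, then multiplication by $\boldsymbol\psi$ has norm at most $m_0+m_1\varrho/\sqrt2$ in both $\|\cdot\|_+$ and $\|\cdot\|_-$.

*Proof.* (i) The best constant in the first inequality is the spectral radius of $\mathbf G\,\mathrm{diag}(\boldsymbol\Gamma)$, which is at most its largest row sum. The second inequality follows by duality and Cauchy–Schwarz.

(ii) Let $\Gamma_n=\sum_{e\ni n}(\Delta_e\mathbf U)^2/x_e$. Then
$$\big(\mathbf G^{-1}(2\varrho\mathbf U-\mathbf U^2)\big)_n=2(\varrho-U_n)(\mathbf G^{-1}\mathbf U)_n+\Gamma_n\ge\Gamma_n.$$
Multiplying by $\mathbf G$ gives $\|\mathbf G\boldsymbol\Gamma\|_\infty\le\varrho^2$. Write $f_e,\psi_e$ for averages over the endpoints of $e$. By (i),
$$\sum_e\frac{(\Delta_e\mathbf U)^2|f_e|^2}{x_e}\le\frac12\sum_n\Gamma_n|f_n|^2\le\frac{\varrho^2}2\|\mathbf f\|_+^2.$$
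The product rule $\Delta_e(\boldsymbol\psi\mathbf f)=\psi_e\Delta_e\mathbf f+f_e\Delta_e\boldsymbol\psi$ gives the bound in $\|\cdot\|_+$. Duality gives it in $\|\cdot\|_-$. ∎

## Appendix B: Proofs of Propositions

*Proof of Proposition III.1.* For any $y$, the map $w\mapsto w-\phi_n(y+gw)$ is continuous, strictly increasing, and onto. So (2a) has one solution, which lies in $\mathcal Q_n$ by C3). Then (2b) is a convex combination of points of $\mathcal Q_n$.

As in [1], Brouwer's theorem provides an equilibrium. The differences between two equilibria satisfy $\Delta\mathbf q^\top\Delta\mathbf v\le0$ by C2), and $\Delta\mathbf q^\top\Delta\mathbf v\ge(1-\delta)\|\Delta\mathbf q\|_{\mathbf X}^2$ by C4). Hence the two coincide. For constant signals, (2) reads $\mathbf q=\mathbf w=\boldsymbol\phi(\mathbf v(\mathbf q))$. ∎

*Proof of Proposition III.2.* Fix $T\ge0$ and let $\mathbf v^\sharp=\mathbf v(\mathbf q^\sharp)$. Set $\tilde{\mathbf w}(t)=\mathbf w(t)-\mathbf q^\sharp$ for $-H-1\le t\le T$, and $\tilde{\mathbf w}(t)=\mathbf 0$ otherwise. For all integers $t$, define
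$$\mathbf f(t)=\sum_{j=0}^Hh_j\tilde{\mathbf w}(t-j),\qquad\tilde{\mathbf v}(t)=\mathbf v(\mathbf q^\sharp+\mathbf f(t))-\mathbf v^\sharp,\qquad\mathbf r(t)=\tilde{\mathbf v}(t)-\mathbf X\mathbf f(t),$$
$$\mathbf y(t)=2\tilde{\mathbf v}(t-1)-\tilde{\mathbf v}(t-2)+g\big(\tilde{\mathbf w}(t)-\tilde{\mathbf w}(t-1)\big).$$
These sequences are finitely supported, and $\mathbf q^\sharp+\mathbf f(t)\in\mathcal Q$ by convexity. Also, $\mathbf f(t)=\mathbf q(t)-\mathbf q^\sharp$ for $-1\le t\le T$. Let
$$E(t)=\|\tilde{\mathbf w}(t)\|^2+L\,\tilde{\mathbf w}(t)^\top\mathbf y(t),\qquad W=\sum_t\rho^{-2t}\|\tilde{\mathbf w}(t)\|^2.$$
We bound $\sum_t\rho^{-2t}E(t)$ from below using the grid, and from above using the curves.

Write $\hat{\mathbf w}$ for the transform of $\tilde{\mathbf w}$. Then
$$\hat{\mathbf f}=K_H\hat{\mathbf w},\qquad\hat{\mathbf y}=FK_H\mathbf X\hat{\mathbf w}+F\hat{\mathbf r}+g(1-\zeta)\hat{\mathbf w}.$$
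By C4), Lemma A.1 applies to $\mathbf f$ and $\mathbf r$, and $1/|K|$ is a constant multiple of $D^a$. Hence
$$\begin{aligned}\Big|\int F\,\hat{\mathbf w}^*\hat{\mathbf r}\Big|&\le\Big(\int|F|^2|K|\,\|\hat{\mathbf w}\|_{\mathbf X}^2\Big)^{1/2}\Big(\int\frac{\|\hat{\mathbf r}\|_{\mathbf X^{-1}}^2}{|K|}\Big)^{1/2}\\&\le\frac\delta2\int\Big(|F|^2|K|+\frac{|K_H|^2}{|K|}\Big)\|\hat{\mathbf w}\|_{\mathbf X}^2.\end{aligned}$$
By (7), $1+Lg\,\Re(1-\zeta)=\frac12+\frac{D^2}{2\epsilon}$. Using Parseval's identity, Lemma A.2, and $L\|\hat{\mathbf w}\|_{\mathbf X}^2\le\kappa\|\hat{\mathbf w}\|^2$, we obtain
$$\sum_t\rho^{-2t}E(t)\ge\int\Big[\Big(\frac12+\frac{D^2}{2\epsilon}\Big)\|\hat{\mathbf w}\|^2+L\Psi\|\hat{\mathbf w}\|_{\mathbf X}^2\Big]\ge\frac W4.\tag{9}$$

For the upper bound, there are three ranges of $t$.

- For $t>T$, we have $E(t)=0$.
- For $1\le t\le T$, (2a) reads $\mathbf w(t)=\boldsymbol\phi(\mathbf v^\sharp+\mathbf y(t)+\mathbf d)$, where the measurement errors contribute $\|\mathbf d\|\le3\nu$. By C1) and C2), $L\tilde{\mathbf w}(t)^\top(\mathbf y(t)+\mathbf d)\le-\|\tilde{\mathbf w}(t)\|^2$. Thus
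$$E(t)\le3L\nu\|\tilde{\mathbf w}(t)\|\le\tfrac18\|\tilde{\mathbf w}(t)\|^2+18L^2\nu^2.$$
- For $t\le0$, we have $\|\mathbf f(t)\|\le R$, and C4) gives $L\|\tilde{\mathbf v}(t)\|\le2\kappa R$. Thus $E(t)\le(1+6\kappa+2Lg)R^2\le(6\kappa+2/\epsilon)R^2$.

Insert these bounds in (9) and use $\sum_{t\le T}\rho^{-2t}=\rho^{-2T}/\epsilon$. This yields
$$\rho^{2T}W\le\frac8\epsilon\Big[(6\kappa+2/\epsilon)\rho^{2T}R^2+18L^2\nu^2\Big].\tag{10}$$
Since $\|\mathbf w(T)-\mathbf q^\sharp\|^2\le\rho^{2T}W$, (10) with $\nu=0$ gives global exponential stability of the stored state. Finally, Jensen's inequality and $h_j\le2\epsilon^a\rho^{2j}$ give
$$\|\mathbf q(T)-\mathbf q^\sharp\|^2\le\sum_jh_j\|\tilde{\mathbf w}(T-j)\|^2\le2\epsilon^a\rho^{2T}W.$$
Combining this with (10) proves (4). ∎

*Proof of Proposition III.3.* Let $\vartheta=\arcsin\delta$ and $M(\lambda)=(\lambda-1)/(\lambda-\kappa)$. Consider the compact lens
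$$\Lambda=\{\lambda\in\mathbb C:|\arg(-M(\lambda))|\le\vartheta\}\cup\{1,\kappa\}.$$
It lies in the sector $|\arg\lambda|\le\vartheta$ and in the disc with diameter $[1,\kappa]$. Hence, for $\lambda\in\Lambda$, the number $x(\lambda)=|\lambda|^2/\Re\lambda$ lies in $[1,\kappa]$, and
$$|\lambda-x(\lambda)|=x(\lambda)|\sin\arg\lambda|\le\delta\,x(\lambda).\tag{11}$$

Outside $\Lambda$ we have $|\arg M|<\pi-\vartheta=\pi/(2p)$. So $\chi=(1-M^p)/(1+M^p)$ is analytic there, has modulus below one, and vanishes at infinity. Let $\Pi$ be a real polynomial of degree at most $t$ with $\Pi(-1)=1$. The maximum principle applied to $\Pi\chi^t$ gives
$$\max_\Lambda|\Pi|\ge\chi_0^t,\qquad\chi_0=\chi(-1)=\frac{1-s}{1+s}.$$

These polynomials form a $t$-dimensional affine space, on which $\max_\Lambda|\Pi|^2$ is convex and coercive. At a minimizer, zero is a convex combination of the gradients of $|\Pi(\lambda)|^2$ at maximizing points $\lambda$. By Carathéodory's theorem, $t+1$ points $\lambda_j\in\Lambda$ with weights $\pi_j$ suffice. The minimizer then also minimizes the convex function $\sum_j\pi_j|\Pi(\lambda_j)|^2$. Therefore
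$$\sum_j\pi_j|\Pi(\lambda_j)|^2\ge\chi_0^{2t}\quad\text{for all such }\Pi.\tag{12}$$

Identify $\mathbb C^{t+1}$ with $\mathbb R^{2t+2}$, and define
$$\mathbf A_0=\mathrm{diag}(\lambda_j),\quad\mathbf X_0=\mathrm{diag}(x(\lambda_j)),\quad\mathbf z=\tfrac12(\sqrt{\pi_j})_j,\quad\mathbf b=-(\mathbf I+\mathbf A_0)\mathbf z.$$
Let $\mathcal K_j$ be the real span of $\mathbf b,\dots,\mathbf A_0^{j-1}\mathbf b$, with $\mathcal K_0=\{\mathbf 0\}$. For $\mathbf y\in\mathcal K_t$, we have $\mathbf z-\mathbf y=\Pi(\mathbf A_0)\mathbf z$ for some $\Pi$ as above. So (12) gives $\operatorname{dist}(\mathbf z,\mathcal K_t)\ge\chi_0^t\|\mathbf z\|$.

For an isometry $\mathbf O:\mathbb R^{2t+2}\to\mathbb R^C$, let $\mathbf N=\kappa(\mathbf I-\mathbf O\mathbf O^\top)$ and set
$$\mathbf v(\mathbf q)=\mathbf 1+\frac{(\mathbf O\mathbf A_0\mathbf O^\top+\mathbf N)\mathbf q+\mathbf O\mathbf b}L,\qquad\mathbf X=\frac{\mathbf O\mathbf X_0\mathbf O^\top+\mathbf N}L.$$
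By (11), C4) holds, and $L\|\mathbf X\|=\kappa$. The equilibrium is $\mathbf O\mathbf z$, because $\|\mathbf O\mathbf z\|=1/2$ and no curve is clipped there.

We build $\mathbf O$ while running the controller. Suppose that $\mathbf O$ is defined on $\mathcal K_j$ and that $\mathbf q(j)$ has been chosen. Extend $\mathbf O$ to $\mathcal K_{j+1}$, or to the whole space if $j=t$. In doing so, map the directions orthogonal to $\mathcal K_j$ to directions orthogonal to $\mathbf O\mathcal K_j$ and to $\mathbf q(1),\dots,\mathbf q(j)$. This is possible because $C\ge3t+2$.

The final isometry satisfies $\mathbf O^\top\mathbf q(j)\in\mathcal K_j$ for all $j\le t$. So, for $j<t$, $\mathbf v(\mathbf q(j))$ depends only on the restriction of $\mathbf O$ to $\mathcal K_{j+1}$, and the construction is consistent. We conclude that
$$\|\mathbf q(t)-\mathbf O\mathbf z\|\ge\|\mathbf O^\top\mathbf q(t)-\mathbf z\|\ge\chi_0^t\|\mathbf O\mathbf z\|.\qquad∎$$

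*Proof of Proposition IV.1.* Note that $\ell=\varrho(1-\varrho)$. The right side of (5) maps $\{\|\mathbf u-\mathbf 1\|_\infty\le\varrho\}$ into itself, since its distance from $\mathbf 1$ is at most $\ell/(1-\varrho)=\varrho$. It is a contraction there, with constant $\ell/(1-\varrho)^2=\mu<1$. This gives existence, uniqueness, and continuity in $\mathbf q$. The implicit function theorem then gives continuous differentiability along segments of $\mathcal Q$.

Extend $\|\cdot\|_\pm$ to $P$ phases by summing squares over phases, so that Lemma A.3 applies phase by phase. Since $\Delta_e(\mathbf Z\mathbf f)=\mathbf z_e\mathbf f(\mathcal T_e)$, we have $\|\mathbf Z\mathbf f\|_+\le\sigma\|\mathbf f\|_-$.

Let $\mathbf U=\sigma\mathbf G\mathbf S/(1-\varrho)$. Then $\mathbf G^{-1}\mathbf U\ge0$, $U_n\le\varrho$, and $\|\Delta_e(\mathbf u-\mathbf 1)\|\le\Delta_e\mathbf U$. Define
$$\boldsymbol\psi_1=\mathbf 1/\bar{\mathbf u}-\mathbf 1,\qquad\boldsymbol\psi_2=\bar{\mathbf u}/|\mathbf u|-\mathbf 1.$$
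Both have entries of modulus at most $\mu$ and line increments at most $\Delta_e\mathbf U/(1-\varrho)^2$ on each phase. For $\boldsymbol\psi_2$, this follows from $\big|u/|u|-u'/|u'|\big|\le|u-u'|/\sqrt{|uu'|}$. Since $\varrho/(1-\varrho)^2=\mu(1+\mu)$, Lemma A.3(ii) shows that both multiply with norm at most $m$.

Move $\mathbf q$ along a segment with direction $\mathbf f$, extended by zero outside the DERs. Differentiating (5) gives $\dot{\mathbf u}=\mathbf Z\mathbf c$, where
$$\mathbf c+\mathrm i\mathbf f=-\mathrm i\boldsymbol\psi_1\mathbf f-(\bar{\mathbf s}/\bar{\mathbf u}^2)\,\overline{\dot{\mathbf u}}.$$
By Lemma A.3(i), the last term has $\|\cdot\|_-$ norm at most $(\mu/\sigma)\|\dot{\mathbf u}\|_+\le\mu\|\mathbf c\|_-$. With $B=(1+m)/(1-\mu)$, it follows that
$$\|\mathbf c\|_-\le B\|\mathbf f\|_-,\qquad\|\mathbf c+\mathrm i\mathbf f\|_-\le(B-1)\|\mathbf f\|_-.$$
The derivative $\dot{\mathbf v}$ of $|\mathbf u|$ satisfies
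$$\dot{\mathbf v}-(\Im\mathbf Z)\mathbf f=\Re\big[\boldsymbol\psi_2\,(\mathbf Z\mathbf c)+\mathbf Z(\mathbf c+\mathrm i\mathbf f)\big].$$
The $\|\cdot\|_+$ norm of this vector is at most $\sigma((1+m)B-1)\|\mathbf f\|_-=(\delta-\delta_0)\|\mathbf f\|_-$.

Now let $\mathbf f'$ be real and supported on the DERs. We have
$$\|\mathbf f'\|_{\mathbf X}^2=\sum_e\mathbf f'(\mathcal T_e)^\top\mathbf X_e\mathbf f'(\mathcal T_e)\ge\|\mathbf f'\|_-^2,$$
and likewise for $\mathbf f$. In particular, $\mathbf X\succ0$. Applying the definition of $\delta_0$ line by line, followed by Cauchy–Schwarz, gives
$$\big|\mathbf f'^\top(\Im\mathbf Z)\mathbf f-\mathbf f'^\top\mathbf X\mathbf f\big|\le\delta_0\|\mathbf f'\|_{\mathbf X}\|\mathbf f\|_{\mathbf X}.$$
Therefore $|\mathbf f'^\top\dot{\mathbf v}-\mathbf f'^\top\mathbf X\mathbf f|\le\delta\|\mathbf f'\|_{\mathbf X}\|\mathbf f\|_{\mathbf X}$. Integrating along the segment and maximizing over $\mathbf f'$ gives the inequality in C4).

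Finally, $\varrho$, $\mu$, and $m$ are power series in $\ell$ with nonnegative coefficients and no constant term. So $((1+m)B-1)/\ell$ increases with $\ell$, and at $\ell=0.1$ it equals $7.28\ldots<7.3$. ∎

## References

[1] Z. Yuan, G. Cavraro, M. K. Singh, and J. Cortés, "Learning provably stable local Volt/Var controllers for efficient network operation," *IEEE Trans. Power Syst.*, arXiv:2209.12956.

[2] Z. Yuan, G. Cavraro, and J. Cortés, "Learning stable local Volt/Var controllers in distribution grids," in *Big Data Application in Power Systems*, 2nd ed., pp. 135–159, 2024.

[3] Z. Yuan, G. Cavraro, and J. Cortés, "Constraints on OPF surrogates for learning stable local Volt/Var controllers," arXiv:2306.04464, 2023.

[4] Z. Yuan, J. Feng, Y. Shi, and J. Cortés, "Stability constrained voltage control in distribution grids with arbitrary communication infrastructure," arXiv:2507.18158, 2025.

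[5] X. Zhou, M. Farivar, Z. Liu, L. Chen, and S. H. Low, "Reverse and forward engineering of local voltage control in distribution networks," *IEEE Trans. Autom. Control*, vol. 66, no. 3, 2021.

[6] H. Zhu and H. J. Liu, "Fast local voltage control under limited reactive power: Optimality and stability analysis," *IEEE Trans. Power Syst.*, vol. 31, no. 5, 2016.

[7] V. Kekatos, L. Zhang, G. B. Giannakis, and R. Baldick, "Voltage regulation algorithms for multiphase power distribution grids," *IEEE Trans. Power Syst.*, vol. 31, no. 5, 2016.

[8] S. Gupta, A. Mehrizi-Sani, S. Chatzivasileiadis, and V. Kekatos, "Scalable optimal design of incremental Volt/VAR control using deep neural networks," arXiv:2301.01440, 2023.

[9] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor, "An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit," arXiv:2605.22929, 2026.

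[10] B. Zhang, A. D. Domínguez-García, and D. Tse, "A local control approach to voltage regulation in distribution networks," arXiv:1307.0855, 2013.

[11] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, "From potential theory to matrix iterations in six steps," *SIAM Rev.*, vol. 40, no. 3, 1998.

[12] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *Proc. AISTATS*, 2020.

[13] H. W. Bode, *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[14] Y. Malitsky and M. K. Tam, "A forward-backward splitting method for monotone inclusions without cocoercivity," *SIAM J. Optim.*, vol. 30, no. 2, 2020.

[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, 1968.

[16] R. Boczar, L. Lessard, and B. Recht, "Exponential convergence bounds using integral quadratic constraints," in *Proc. IEEE Conf. Decision and Control*, 2015.

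[17] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, 1992.

[18] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.
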